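# The price of uniform invariance in economic model predictive control of Markovian switching systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal conditions for economic model predictive control (MPC) of Markovian switching systems require invariance along every mode sequence, whereas the optimal closed loop need only be mean square stable. We determine what this mismatch costs. We consider smooth, strictly dissipative, uniformly stabilizable systems with a common interior steady state, whose linearized optimal closed loop is invertible, irreducible and has unbounded matrix products. Let $r(s)$ be the growth rate of the $s$-th moment of this loop, and let $\alpha>2$ solve $r(\alpha)=1$. Among terminal sets inside a small ball of radius $\delta$, the best terminal cost exceeds the optimal cost by order $\delta^{2-\alpha}|x|^\alpha$ near the steady state. With such sets, the MPC value at small nonzero states cannot converge in the horizon at a geometric rate better than $\min_s r(s)$. Scalar examples attain this rate. In the linear-quadratic case with compact convex constraints, the constraints themselves cost order $|x|^\alpha$, and no finite horizon with a quadratic terminal cost is optimal in closed loop. In that case, small nondegenerate mode-dependent offsets of size $\sigma$ make the constraints cost order $\sigma^\alpha$ per step.

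## 1. Introduction

### 1.1 Background and motivation

In deterministic MPC, terminal conditions can be chosen so that they cost nothing near an interior steady state. For linear-quadratic problems, the Riccati gain has small invariant sets and a finite horizon reproduces the infinite-horizon optimum (Chmielewski and Manousiouthakis, 1996; Scokaert and Rawlings, 1998). For nonlinear problems, power series give terminal costs of high order (Al'brekht, 1961; Lucia et al., 2015). Economic costs are reduced to this setting by dissipativity (Amrit et al., 2011).

Patrinos et al. (2014) extend terminal conditions to Markovian switching systems. Sopasakis et al. (2016) treat economic costs and propose a design based on linearization. There the terminal law must decrease a cost *in expectation*, and it must keep a small set invariant for *every* mode sequence. The Riccati gain does the first but can fail to do the second. This leads to our question: how much optimality is lost to uniform invariance, even by the best design?

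The available performance results for stochastic MPC are mainly upper bounds. Shin et al. (2022) prove exponentially small regret for unconstrained linear-quadratic problems. Schießl et al. (2024) derive near-optimality from turnpike properties. For additive disturbances, Muñoz-Carpintero and Cannon (2019) give conditions under which MPC settles to its terminal law. Trodden and Li (2026) show that terminal conditions imposed only on the expected dynamics lose familiar properties of MPC. We know of no earlier quantitative lower bound on the cost of uniform invariance.

The exponent $\alpha$ which governs the answer is classical. It is the tail index of random linear recursions (Kesten, 1973; Goldie, 1991; de Saporta, 2005), and it describes escape from a stable point of a stochastic flow (Baxendale and Stroock, 1988). Smith and Bamieh (2019) and Chertkov (2023) discuss such tails in linear feedback loops. These tail estimates concern a given closed loop. Our lower bounds must cover all controllers, including those which act early, while the state is small and corrections are cheap.

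### 1.2 Contributions

We assume smoothness, strict dissipativity and uniform stabilizability, together with an invertible, irreducible Riccati loop whose products are unbounded (Assumptions 1, 2 and 5). For nonlinear systems we find the exact order of the price of uniform invariance (Theorem 7). We then show that a small terminal set limits the rate of convergence of the MPC value, and that no admissible terminal cost removes this limit (Theorem 9).

For linear-quadratic problems with convex constraints, we find the exact order of the cost of the constraints, both in transient operation (Theorem 11) and on average under small nondegenerate offsets (Theorem 12). Theorem 11 also shows that the finite-horizon optimality of deterministic MPC fails. Finally, we give terminal ingredients of the best possible order, and scalar examples in which they attain the limiting rate.

### 1.3 Notation and mathematical preliminaries

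We write $|x|$ for the Euclidean norm, $|x|_M^2=x^\top Mx$ and $\mathcal B_\delta=\{x:|x|\le\delta\}$. The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

The modes $\theta_k$ form an irreducible Markov chain on a finite set $\mathcal N$, with transition probabilities $p_{ij}$. Let $\underline p$ be the smallest positive $p_{ij}$, and let $\mathcal C(i)=\{j:p_{ij}>0\}$. A *path* is a finite mode sequence with $\theta_{k+1}\in\mathcal C(\theta_k)$. Expectation given $\theta_0=i$ is denoted by $\mathbb E_i$, and $\mathcal E_i(P)=\sum_jp_{ij}P_j$. For a function $W$ and a step from $(x,i)$ to the state $x^+$, we put
$$\mathcal LW=\sum_jp_{ij}W(x^+,j)-W(x,i).$$

## 2. Stochastic economic model predictive control

### 2.1 System dynamics

We study the constrained system
$$x_{k+1}=f(x_k,u_k,\theta_k),\qquad (x_k,u_k)\in Y_{\theta_k}\subset\mathbb R^n\times\mathbb R^m.$$
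Given $x_0$, a policy chooses $u_k$ as a function of $\theta_0,\dots,\theta_k$. It is feasible if the constraints hold along every path.

Let $\ell$ be the economic stage cost and $\ell_s$ its value at the common steady state $(0,0)$. Let $\lambda$ be a storage function with $\lambda(0,i)=0$. The rotated cost is $L=\ell-\ell_s-\mathcal L\lambda$.

**Assumption 1 (Smoothness and strict dissipativity).** The functions $f,\ell,\lambda$ are continuous, and each $Y_i$ is a compact neighborhood of the origin. There are quadratic forms $q_i$ and $\gamma>0$ such that, for $z=(x,u)\in Y_i$,
$$f(z,i)=A_ix+B_iu+O(|z|^2),\qquad L(z,i)=q_i(z)+O(|z|^3),\qquad L(z,i)\ge\gamma|z|^2.$$

This strengthens the dissipativity condition of Sopasakis et al. (2016) by requiring strictness in $u$ and a second-order expansion.

**Assumption 2 (Uniform stabilizability).** There are gains $F_i$, norms $\|\cdot\|_i$ and $\varsigma<1$ with $\|(A_i+B_iF_i)x\|_j\le\varsigma\|x\|_i$ for all $x$, $i$ and $j\in\mathcal C(i)$.

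Both assumptions hold throughout the paper. After increasing $\varsigma<1$ slightly, there are $\delta_0>0$ and $C_0\ge1$ such that the law $u=F_ix$ is feasible from $\mathcal B_{\delta_0}$ and gives, on every path,
$$|x_k|\le C_0\varsigma^k|x_0|.\tag{1}$$

Let $V(x,i)$ be the infimum of $J=\mathbb E\sum_{k\ge0}L(x_k,u_k,\theta_k)$ over feasible policies. If $J<\infty$, then $\mathbb E|x_k|^2\to0$, and hence $\sum_k\mathbb E(\ell-\ell_s)=J-\lambda(x_0,\theta_0)$. Differences of rotated costs are therefore differences of economic costs. By (1), $V\asymp|x|^2$ on $\mathcal B_{\delta_0}$.

The feasible policies form a compact set in the product topology, on which $J$ is lower semicontinuous. Thus, wherever $V$ is finite, the Bellman residual
$$D(x,u,i)=L(x,u,i)+\mathcal LV$$
is nonnegative and vanishes for some feasible $u$. Any selection of such inputs is an *optimal feedback*. Telescoping gives
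$$\mathbb E\Big[\sum_{k<N}L_k+V(x_N,\theta_N)\Big]=V(x_0,\theta_0)+\mathbb E\sum_{k<N}D_k.\tag{2}$$
If $J<\infty$, then $\mathbb EV(x_N,\theta_N)$ is at most the tail of $J$. In that case $J-V=\mathbb E\sum_kD_k$.

### 2.2 Model predictive control

We use the terminal conditions of Sopasakis et al. (2016) in rotated form.

**Definition 3 (Terminal ingredients).** Terminal ingredients consist of neighborhoods $X_i^f$ of the origin, a law $\kappa_f$, and a cost $V_f\ge0$ which vanishes at the origin. For $x\in X_i^f$ and $u=\kappa_f(x,i)$ they must satisfy:

1. $(x,u)\in Y_i$, and $f(x,u,i)\in X_j^f$ for all $j\in\mathcal C(i)$ (uniform positive invariance);
2. $\mathcal LV_f\le-L(x,u,i)$.

The MPC value $V_N^\star(x,i)$ is the infimum of $\mathbb E[\sum_{k<N}L_k+V_f(x_N,\theta_N)]$ over feasible policies with $x_N\in X^f_{\theta_N}$ on every path. The MPC law applies the first optimal input. Summing condition 2 gives $V_f\ge V$ on $X^f$, and appending $\kappa_f$ to a policy gives $V_N^\star\ge V_{N+1}^\star\ge V$.

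### 2.3 Nearly optimal inputs

Value iteration for the unconstrained problem with data $(A_i,B_i,q_i)$ increases from zero and is bounded by the cost of the gains $F_i$. Its limit $|x|^2_{P_i}$ solves the coupled Riccati equations (see Costa et al., 2005). Completing the square gives gains $K_i$ and matrices $H_i$, with $P_i,H_i\succcurlyeq\gamma I$, such that
$$q_i(x,u)+|A_ix+B_iu|^2_{\mathcal E_i(P)}-|x|^2_{P_i}=|v|^2_{H_i},\qquad v=u-K_ix.\tag{3}$$
The *Riccati loop* has matrices $\Gamma_i=A_i+B_iK_i$ and products $\Phi_k=\Gamma_{\theta_{k-1}}\cdots\Gamma_{\theta_0}$.

The next lemma says that a controller must pay in order to depart from this loop. It does not require $V$ to be differentiable.

**Lemma 4.** There are $\eta,\delta_1>0$ such that, for $|x|\le\delta_1$ and $(x,u)\in Y_i$,
$$|f(x,u,i)-\Gamma_ix|\le C\big(|x|^{1+\eta}+\sqrt{D(x,u,i)}\big).\tag{4}$$

*Proof.* We first show that
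$$V(x,i)=|x|^2_{P_i}+O(|x|^{2+2\eta}).\tag{5}$$
Consider two closed loops of the nonlinear system: an optimal feedback with $W=V$, and the law $u=K_ix$ with $W=|x|^2_{P_i}$. On a small fixed ball, both satisfy $|u|+|x^+|\le C|x|$, $W\asymp|x|^2$ and $\mathbb EW^+\le(1-c)W$. The last inequality implies $W^+\le W/\underline p$ for each successor mode. For small $\eta\in(0,\frac12]$ we therefore have
$$\mathbb E(W^+)^{1+\eta}\le(1-c)\underline p^{-\eta}W^{1+\eta}\le(1-c/2)W^{1+\eta}.$$

Let $\tau$ be the exit time from the ball. Then $\mathbb E\sum_{k\le\tau}|x_k|^{2+2\eta}\le C|x_0|^{2+2\eta}$. This also bounds $\mathbb E\sum_{k<\tau}|x_k|^3$ and $\mathbb E[|x_\tau|^2;\tau<\infty]$, up to constants. Summing (3) and using Assumption 1, we get
$$\mathbb E\sum_{k<\tau}L_k=|x_0|^2_{P_i}+\mathbb E\sum_{k<\tau}|v_k|^2_{H_{\theta_k}}+O(|x_0|^{2+2\eta}).$$
The first loop gives the lower bound in (5). The second loop, followed by the gains $F_i$ from time $\tau$, gives the upper bound.

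Now fix $M$ with $V\le\frac\gamma2M^2|x|^2$ on $\mathcal B_{\delta_0}$. If $|u|\ge M|x|$, then $D\ge\frac\gamma2|u|^2\ge c|v|^2$. If $|u|<M|x|$, then (3) and (5) give $D\ge\gamma|v|^2-C|x|^{2+2\eta}$. In both cases $|v|\le C(|x|^{1+\eta}+\sqrt D)$. Finally, $f-\Gamma_ix=B_iv+O(|x|^2+|v|^2)$, and $v$ is bounded on $Y_i$. ∎

### 2.4 The critical exponent

If $\Phi_k$ decays exponentially, uniformly over paths, then by (4) so does the optimal closed loop near the origin. Uniform invariance then costs nothing locally. We study the case of unbounded products.

**Assumption 5 (Irreducible, unbounded Riccati loop).**

1. The matrices $\Gamma_i$ are invertible.
2. If subspaces $U_i$ satisfy $\Gamma_iU_i\subseteq U_j$ for all $i$ and $j\in\mathcal C(i)$, then they are all $\{0\}$ or all $\mathbb R^n$.
3. The products $\Phi_k$, taken over all paths and all $k$, are unbounded.

For $n=1$, the first two conditions say only that $\Gamma_i\ne0$. The third says that the Riccati loop has no bounded uniformly invariant family of neighborhoods of the origin. We fix $b$ with $e^{-b}|x|\le|\Gamma_ix|\le e^b|x|$.

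The following eigenfunctions are standard in random matrix theory (Kesten, 1973; Protasov, 2008; Guivarc'h and Le Page, 2016). We include a proof for our setting.

**Lemma 6.** Let Assumption 5 hold.

(i) For each $s>0$ there are $r(s)>0$ and finite measures $\mu_i$ on the unit sphere such that $\phi_s(x,i)=\int|a^\top x|^s\mu_i(da)$ satisfies
$$\phi_s\asymp|x|^s,\qquad \sum_jp_{ij}\phi_s(\Gamma_ix,j)=r(s)\phi_s(x,i).$$
In particular, $\mathbb E_i|\Phi_kx|^s\asymp r(s)^k|x|^s$, with constants depending on $s$.

(ii) There is $\beta>0$ such that, for all $x,i,k$, some path from $i$ has $|\Phi_kx|\ge ce^{\beta k}|x|$, and some path from $i$ has $|\Phi_kx|\le Ce^{-\beta k}|x|$.

(iii) There is a unique $\alpha>2$ with $r(\alpha)=1$. We have $r<1$ on $(0,\alpha)$ and $r>1$ on $(\alpha,\infty)$. The minimum $r_*=\min_{s>0}r(s)$ is attained at some $s_*\in(0,\alpha)$.

*Proof.* (i) Given measures $(\mu_j)$, define $\mu_i'$ as the image of $|\Gamma_i^\top a|^s\sum_jp_{ij}\mu_j(da)$ under $a\mapsto\Gamma_i^\top a/|\Gamma_i^\top a|$. After normalization, this is a weak-* continuous self-map of the compact convex set of tuples with total mass one. A fixed point exists by the Schauder–Tychonoff theorem, and it gives the eigenvalue equation. The zero sets of $\phi_s(\cdot,i)$ form an invariant family of subspaces, not all equal to $\mathbb R^n$. Hence they are all $\{0\}$.

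(ii) The vectors whose orbits from mode $i$ are bounded over all paths also form an invariant family. This family is zero by Assumption 5. By compactness of the sphere, there is $T$ such that from every $(x,i)$ some path of length at most $T$ doubles the norm. Concatenating such paths gives the expanding path. By (3), $\mathbb E_i|\Phi_kx|^2$ decays exponentially, which gives the contracting path and $r(2)<1$.

(iii) The function $\log r$ is convex by Hölder's inequality, and $|\log r(s)|\le bs$. By (ii), $r(s)\ge\underline p\,e^{\beta s}\to\infty$. Together with $r(2)<1$, these facts give the claim. ∎

For $s\ge1$, convexity and the mean value theorem give
$$-C|y|^{s-1}|e|\le\phi_s(y+e,j)-\phi_s(y,j)\le C(|y|+|e|)^{s-1}|e|.\tag{6}$$

## 3. The price of uniform invariance

### 3.1 The best terminal cost

Let $V^\delta$ be the optimal cost under the additional constraint $|x_k|\le\delta$ for all $k$, on every path. Any terminal ingredients with $X_i^f\subseteq\mathcal B_\delta$ satisfy $V_f\ge V^\delta$ on $X^f$. Conversely, $V^\delta$, its domain and its optimal feedback are terminal ingredients. Thus $V^\delta$ is the smallest terminal cost available inside $\mathcal B_\delta$.

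**Theorem 7 (Price of invariance).** Let Assumptions 1, 2 and 5 hold. For all sufficiently small $\delta$, the following hold with constants independent of $\delta$.

(i) From $x\in\mathcal B_\delta$, every optimal closed loop leaves $\mathcal B_\delta$ with probability $\asymp(|x|/\delta)^\alpha$.

(ii) For $|x|\le c\delta$,
$$V^\delta(x,i)-V(x,i)\asymp\delta^{2-\alpha}|x|^\alpha.$$

*Proof.* For $0<\epsilon\le\alpha-2$, put $\psi=\delta^{-\epsilon}\phi_{\alpha+\epsilon}$ and $\omega=|x|^\alpha(|x|/\delta)^\epsilon$. Let $|x|\le\delta$ and $x^+=\Gamma_ix+e$. Since $r(\alpha)=1<r(\alpha+\epsilon)$, inequality (6) gives
$$\mathcal L(\phi_\alpha+\psi)\ge c\,\omega-C|x|^{\alpha-1}|e|.\tag{7}$$
Moreover $\delta^{2-\alpha}|x|^{2\alpha-2}\le\omega$. Hence, for all $y\ge0$ and $\xi>0$,
$$|x|^{\alpha-1}y\le\xi\omega+\xi^{-1}\delta^{\alpha-2}y^2.\tag{8}$$
Neither (7) nor (8) requires $\delta$ to be small.

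Take $\epsilon=\min\{\eta,\alpha-2\}$, so that $|x|^{\alpha+\eta}\le\delta^\eta\omega$. Insert (4) into (7), and apply (8) with $y=\sqrt D$ and a small $\xi$. For small $\delta$ and every feasible input, we obtain
$$\mathcal L(\phi_\alpha+\psi)\ge-C\delta^{\alpha-2}D.\tag{9}$$

*Lower bound in (ii).* Along a policy of finite cost which stays in $\mathcal B_\delta$, the expectation of $\phi_\alpha+\psi$ tends to zero. Summing (9) gives
$$c|x|^\alpha\le C\delta^{\alpha-2}\,\mathbb E\sum_kD_k=C\delta^{\alpha-2}(J-V).$$

*Proof of (i).* Under an optimal feedback $D=0$, so $|e|\le C|x|^{1+\eta}$ and $|x^+|\le C_1|x|$ for some $C_1\ge1$. Let $\tau$ be the exit time from $\mathcal B_\delta$. By (9), $\phi_\alpha+\psi$ is a submartingale up to $\tau$. Its value at $\tau$ is at most $C\delta^\alpha$, and $\mathbb E[|x_k|^\alpha;\tau>k]\to0$. Therefore $c|x|^\alpha\le C\delta^\alpha\,\mathrm P(\tau<\infty)$.

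For the converse, choose $a>0$, independent of $\delta$, with $\phi_\alpha-a\psi\ge\phi_\alpha/2$ on $\mathcal B_{C_1\delta}$. By (6),
$$\mathcal L(\phi_\alpha-a\psi)\le-ac\,\omega+C\delta^\eta\omega\le0$$
for small $\delta$. Optional stopping gives $c\delta^\alpha\,\mathrm P(\tau<\infty)\le C|x|^\alpha$.

*Upper bound in (ii).* Follow an optimal feedback until the state leaves $\mathcal B_{\delta/(C_0C_1)}$, and then use the gains $F_i$. By (1), the state remains in $\mathcal B_\delta$. The switch costs at most $C\delta^2$, and by (i) it occurs with probability at most $C(|x|/\delta)^\alpha$. ∎

Part (i) and its martingale proof are discrete-time counterparts of the estimates of Baxendale and Stroock (1988). It shows that the optimal closed loop is not Lyapunov stable, although it converges in mean square. Inequality (9) extends the argument to all controllers.

### 3.2 A limit on convergence in the horizon

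A trajectory which stays away from the origin for $N$ steps is affected by the terminal constraint. The next lemma, which uses the exponential tilting of large deviation theory, supplies enough such trajectories.

**Lemma 8.** Let Assumption 5 hold, $s=s_*$ and $0<\mu<r_*$. There are arbitrarily large $T$ such that, for all $i$ and $|x|=1$,
$$\mathbb E_i\big[|\Phi_Tx|^s;|\Phi_Tx|\ge2\big]\ge\mu^T,\qquad \mathbb E_i\big[|\Phi_Tx|^s;|\Phi_Tx|\le\tfrac12\big]\ge\mu^T.$$

*Proof.* Fix $\epsilon\in(0,s)$ and write $Z=|\Phi_tx|$. Lemma 6 gives $\mathbb E_iZ^{s\pm\epsilon}\ge c_\epsilon r_*^t$. It also gives
$$\mathbb E_i[Z^{s+\epsilon};Z<e^{-\epsilon t}]+\mathbb E_i[Z^{s-\epsilon};Z>e^{\epsilon t}]\le Ce^{-\epsilon^2t}r_*^t.$$
We have $Z^s\ge e^{-\epsilon bt}Z^{s\pm\epsilon}$. For large $t$, both $\mathbb E_i[Z^s;Z\ge e^{-\epsilon t}]$ and $\mathbb E_i[Z^s;Z\le e^{\epsilon t}]$ are therefore at least $\frac12c_\epsilon e^{-\epsilon bt}r_*^t$.

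Put $t'=\lceil2\epsilon t/\beta\rceil$ and $T=t+t'$. On the first event append an expanding path of length $t'$ from Lemma 6(ii), and on the second append a contracting one. For large $t$, the final norm is at least $2$ or at most $\frac12$, respectively. The appended path has probability at least $\underline p^{t'}$, and it multiplies $Z^s$ by at least $e^{-bst'}$.

Both expectations in the statement are thus at least $c'_\epsilon e^{-C\epsilon t}r_*^t$, with $C$ independent of $\epsilon$. Choose $\epsilon$ small and then $t$ large. ∎

**Theorem 9 (Limit on the rate).** Let Assumptions 1, 2 and 5 hold. There is $\bar\delta>0$ with the following property. If $X_j^f\subseteq\mathcal B_{\bar\delta}$ for all $j$ and $V_f\ge V$ on $X^f$, then
$$\liminf_{N\to\infty}\big(V_N^\star(x,i)-V(x,i)\big)^{1/N}\ge r_*\qquad\text{for all }0<|x|\le\bar\delta,\ i\in\mathcal N.$$

This covers all terminal ingredients inside $\mathcal B_{\bar\delta}$, and even the ideal choice $V_f=V$.

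*Proof.* Let $G_N(x,i)$ be the infimum of $\mathbb E\sum_{k<N}D_k$ over feasible policies with $|x_N|\le\bar\delta$ on every path. In particular, $G_0=\infty$ outside $\mathcal B_{\bar\delta}$. By (2), $V_N^\star-V\ge G_N$.

*Step 1: a policy either pays or follows the Riccati loop.* For each $T$ there are $a_T,d_T>0$ with the following property. If $|x_0|\le a_T$ and $D_k\le d_T|x_0|^2$ along the first $t\le T$ steps of a path, then
$$|x_t-\Phi_tx_0|\le\tfrac14|\Phi_tx_0|.\tag{10}$$
This follows by induction on $t$. Indeed, (4) bounds the accumulated error by $C_T(a_T^\eta+\sqrt{d_T})|x_0|$, while $|\Phi_tx_0|\ge e^{-bT}|x_0|$.

Consequently, over a block of $t\le T$ steps, any policy either incurs $\mathbb E\sum_{k<t}D_k\ge\underline p^Td_T|x_0|^2$ or satisfies (10) on every path.

*Step 2: annuli.* Call a path of length $T$ *up* if $|\Phi_Tx|\ge2|x|$, and *down* if $|\Phi_Tx|\le|x|/2$. Put $R_T=2e^{bT}$. Under (10), an up path multiplies the norm by a factor in $[\frac32,R_T]$, and a down path by a factor in $[R_T^{-1},\frac58]$.

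For $a\le a_T$, consider the rule which selects the up paths when $|x|\le a/R_T$ and the down paths otherwise. As long as (10) holds, the selected paths preserve the annulus
$$\mathcal A(T,a)=\{x:a/R_T^2\le|x|\le a\}.$$
They also lead into it from any set $\{\rho\le|x|\le a_T\}$, $\rho>0$, within a bounded number of blocks.

*Step 3: the end of the horizon.* By Lemma 6(ii), there is $T_0$ such that up and down paths of length $T_0$ always exist. Choose $\bar\delta<a_{T_0}/R_{T_0}^3$.

Start from $\rho\le|x|\le a_{T_0}$ and let $N$ be large, depending on $\rho$. Follow the rule for $(T_0,a_{T_0})$ for $\lfloor N/T_0\rfloor$ blocks, and then follow any path. If (10) holds in every block, then $|x_N|\ge a_{T_0}/R_{T_0}^3>\bar\delta$. So the policy must pay in some block. The probability of reaching that block and the norm at its start are bounded below in terms of $N$ and $\rho$. Hence, for every sufficiently large $N$,
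$$\inf\{G_N(x,i):\rho\le|x|\le a_{T_0},\ i\in\mathcal N\}>0.\tag{11}$$

*Step 4: the rate.* Fix $\mu<r_*$ and take $T\ge T_0$ from Lemma 8. Let $a=\min\{a_T,a_{T_0}\}$, and let $h_N$ be the infimum of $G_N(x,i)/|x|^{s_*}$ over $\mathcal A(T,a)\times\mathcal N$. Apply Step 1 and keep only the paths selected in Step 2. Lemma 8 gives
$$h_{N+T}\ge\min\{c_T,\ (3/4)^{s_*}\mu^Th_N\}.$$
With (11), this yields $\liminf h_N^{1/N}\ge(3/4)^{s_*/T}\mu$.

Finally, fix $0<|x|\le\bar\delta$. The rule for $(T_0,a)$ leads into $\mathcal A(T_0,a)\subseteq\mathcal A(T,a)$ in some fixed number $N_1$ of steps. By Step 1, $G_{N+N_1}(x,i)\ge c\min\{1,h_N\}$, with $c$ independent of $N$. Let $T\to\infty$ and then $\mu\uparrow r_*$. ∎

## 4. Markov jump linear systems

The constraints $Y_i$ also force the state to remain bounded on every path. For linear systems we can measure their price against the Riccati solution.

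**Assumption 10 (Linear-quadratic problem).** We have $f=A_ix+B_iu$ and $L=q_i$, and the sets $Y_i$ are convex.

By (3), every policy of finite cost then satisfies
$$J=|x_0|^2_{P_{\theta_0}}+\mathbb E\sum_k|v_k|^2_{H_{\theta_k}},\qquad x_{k+1}=\Gamma_{\theta_k}x_k+B_{\theta_k}v_k.\tag{12}$$
The function $\phi_\alpha$ is a martingale along the Riccati loop. By optional stopping, this loop leaves $\mathcal B_\delta$ from $x\in\mathcal B_\delta$ with probability $\asymp(|x|/\delta)^\alpha$.

### 4.1 Closed-loop performance

For a feedback $\kappa$, let $J_\kappa$ be its closed-loop cost. We set $J_\kappa=\infty$ if a constraint is violated on some path.

**Theorem 11.** Let Assumptions 1, 2, 5 and 10 hold.

(i) Near the origin, $V(x,i)-|x|^2_{P_i}\asymp|x|^\alpha$.

(ii) If $\kappa(x,i)=\tilde K_ix$ near the origin, then $J_\kappa(x,i)-V(x,i)\ge c|x|^\alpha$ near the origin. The constant and the neighborhood depend on $\kappa$.

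In particular, MPC with a quadratic terminal cost and any finite horizon is strictly suboptimal in closed loop from every sufficiently small $x\ne0$.

*Proof.* (i) Choose $\delta$ so that the constraints imply $|x|\le\delta$. With $e=B_iv$, inequalities (7) and (8) give $\mathcal L(\phi_\alpha+\psi)\ge-C|v|^2$. Summing and using (12) gives the lower bound. For the upper bound, use the gains $K_i$ until the state leaves a small fixed ball, and the gains $F_i$ afterwards.

(ii) Suppose first that $\tilde K\ne K$. Let $U_i$ be the set of $x$ with $(\tilde K_{\theta_k}-K_{\theta_k})\Phi_kx=0$ for all $k$ and all paths from $i$. These subspaces form an invariant family and are not all $\mathbb R^n$, so they are zero. By finite dimensionality, the conditions with $k<T$ already force $x=0$, for some $T$.

Under the gains $\tilde K_i$, the quadratic form $x\mapsto\mathbb E_i\sum_{k<T}|v_k|^2$ is therefore positive definite. For small $x$, the first $T$ steps of $\kappa$ use these gains. Hence $J_\kappa\ge|x|^2_{P_i}+c|x|^2$, and (i) gives the claim.

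Now let $\tilde K=K$. Take $x\ne0$ small with $J_\kappa<\infty$, and put $\Delta=J_\kappa-|x|^2_{P_i}$. By (i), $\Delta\ge c|x|^\alpha$. Let $v_k$ and $\hat v_k$ be the deviations in (12) for $\kappa$ and for the gains $F_i$, both started at $(x,i)$.

We have $|\hat v_k|\le C\varsigma^k|x|$. The $v_k$ are bounded, and they vanish until the state leaves a fixed ball, an event of probability at most $C|x|^\alpha$. For small $x$ this gives
$$\Big|\mathbb E\sum_kv_k^\top H_{\theta_k}\hat v_k\Big|\le C|x|^{\alpha+1}\le\Delta/2.$$
The convex combination of the two policies with weights $1-t$ and $t$ is feasible. Therefore
$$V-|x|^2_{P_i}\le(1-t)^2\Delta+t(1-t)\Delta+Ct^2|x|^2,$$
that is, $J_\kappa-V\ge t\Delta-Ct^2|x|^2$. Choosing $t$ to be a small multiple of $|x|^{\alpha-2}$, we get $J_\kappa-V\ge c|x|^{2\alpha-2}$ on some ball $\mathcal B_\rho$ on which $\kappa$ is linear.

To improve the exponent, let $\tau$ be the exit time from $\mathcal B_{e^{-b}\rho}$. At that time $e^{-b}\rho<|x_\tau|\le\rho$. Since $J_\kappa-V=\mathbb E\sum_kD_k$, the Markov property gives
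$$(J_\kappa-V)(x,i)\ge\mathbb E\big[(J_\kappa-V)(x_\tau,\theta_\tau);\tau<\infty\big]\ge c\,\mathrm P(\tau<\infty)\ge c|x|^\alpha.$$

For the last assertion, the unconstrained $N$-step problem has a unique minimizer, which is linear in $x$. For small $x$ it satisfies all constraints, so the MPC law is linear near the origin. ∎

If $\alpha$ is not an even integer, part (i) shows that $V(\cdot,i)$ has no Taylor expansion of order $\lceil\alpha\rceil$ at the origin. Power series designs thus meet an obstruction even for linear dynamics and quadratic costs.

### 4.2 Expected asymptotic average performance

We now add mode-dependent offsets to a system which satisfies Assumptions 1, 2, 5 and 10:
$$x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k+\sigma w_{\theta_k},\qquad x_0=0.$$
Let $\bar J(\sigma)$ be the infimum of $\limsup_T\frac1T\mathbb E\sum_{k<T}q_{\theta_k}(x_k,u_k)$ over feasible policies.

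Since $r(1)<1$, a Neumann series solves $g_i=\Gamma_i^\top m_i$, where $m_i=\mathcal E_i(P)w_i+\mathcal E_i(g)$. Put $k_i=-H_i^{-1}B_i^\top m_i$ and $\bar w_i=w_i+B_ik_i$. We complete the square in (3) and solve the Poisson equation of the mode chain for the constant terms. This gives numbers $h_i$ and $\ell_0$ such that $h=|x|^2_{P_i}+2\sigma g_i^\top x+\sigma^2h_i$ satisfies
$$q_i+\mathcal Lh=\sigma^2\ell_0+|v|^2_{H_i},\qquad x^+=\Gamma_ix+\sigma\bar w_i+B_iv,\tag{13}$$
where now $v=u-K_ix-\sigma k_i$. Thus $\sigma^2\ell_0$ is the average cost of the unconstrained optimal law $v=0$.

We call the offsets *nondegenerate* if this law has no mode-dependent equilibrium. This means that there are no points $y_i$ with $\Gamma_iy_i+\bar w_i=y_j$ for all $i$ and $j\in\mathcal C(i)$.

**Theorem 12 (Average price of constraints).** In this setting, nondegenerate offsets give
$$\bar J(\sigma)-\sigma^2\ell_0\asymp\sigma^\alpha\qquad\text{as }\sigma\downarrow0.$$

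*Proof.* The function $h$ is bounded along feasible trajectories. By (13), it suffices to estimate the smallest long-run average of $\mathbb E|v_k|^2$.

For $x^+=\Gamma_ix+e$, inequality (6), Young's inequality and $r(\alpha-1)<1$ give
$$\mathcal L\phi_{\alpha-1}\le-c|x|^{\alpha-1}+C|e|^{\alpha-1}.\tag{14}$$

*Upper bound.* Fix a small $\delta$ and use $v=0$ while $|x|\le\delta$. Whenever the state leaves $\mathcal B_\delta$, apply the gains $F_i$ for $\lceil C\log(1/\sigma)\rceil$ steps. During this recovery $|x_k|\le C(\varsigma^k\delta+\sigma)$. For small $\sigma$ the recovery is therefore feasible, has $\sum|v_k|^2\le C$, and ends with $|x|\le C\sigma$.

Let $W=\phi_\alpha+M\sigma\phi_{\alpha-1}$ with $M$ large. By (6) and (14), $\mathcal LW\le C\sigma^\alpha$ when $v=0$. Across each recovery $W$ drops by at least $c\delta^\alpha$. Since $W\ge0$, the expected number of recoveries started before time $T$ is at most $C(1+\sigma^\alpha T)$. This proves the upper bound.

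*Lower bound.* Take $\psi$ as in the proof of Theorem 11(i), and let $W_0=\phi_\alpha+\psi-M\sigma\phi_{\alpha-1}$. Here $|e|\le C(\sigma+|v|)$. Since $v$ is bounded, $\sigma|e|^{\alpha-1}\le C(\sigma^\alpha+|v|^2)$. For large $M$, inequalities (7), (8) and (14) give
$$\mathcal LW_0\ge\sigma|x|^{\alpha-1}-C\sigma^\alpha-C|v|^2.$$
Choose successively $M_1,M_2,M_3$, independent of $\sigma$, so that:

- $\mathcal LW_0\ge\sigma^\alpha-C|v|^2$ when $|x|\ge M_1\sigma$;
- $W_0\le M_2\sigma^\alpha$ when $|x|\le M_1\sigma$;
- $W_0>M_2\sigma^\alpha$ when $|x|\ge M_3\sigma$.

Put $W=\max\{W_0,M_2\sigma^\alpha\}$. Where $W_0>M_2\sigma^\alpha$ we have $\mathcal LW\ge\mathcal LW_0$, and elsewhere $\mathcal LW\ge0$. Thus
$$\mathcal LW\ge\sigma^\alpha\mathbf 1\{|x|\ge M_3\sigma\}-C|v|^2.$$
The function $W$ is bounded along feasible trajectories, and $\sigma^\alpha\le\sigma^2$. For any fixed $\xi>0$, summation gives
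$$\sigma^\alpha\sum_{k<T}\mathrm P\big(|x_k|\ge M_3\sigma\text{ or }|v_k|\ge\xi\sigma\big)\le C+C_\xi\,\mathbb E\sum_{k<T}|v_k|^2.\tag{15}$$

It remains to show that the events in (15) have a positive frequency, uniformly in $\sigma$ and in the policy. We claim that the recursion $y^+=\Gamma_iy+\bar w_i$ has an unbounded reachable set from every initial pair. Otherwise, two points reachable in the same mode would have a difference whose orbit under $\Phi_k$ is bounded. They would coincide by Lemma 6(ii). There would then be exactly one reachable point in each mode, contrary to nondegeneracy.

By compactness and continuity, there are $T_1$ and $\xi>0$ with the following property. From every $|y|\le M_3$ and every mode, some path of length at most $T_1$ reaches $|y|>M_3$, even if terms $B_iv'$ with $|v'|<\xi$ are added. Apply this to $y=x/\sigma$. Conditionally on the past, each block of $T_1+1$ steps contains an event from (15) with probability at least $\underline p^{T_1}$. ∎

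### 4.3 A design of the best order

By Theorem 11(i), a quadratic terminal cost $|x|^2_{P_i^f}$ must have $P_i^f\succ P_i$. Its error is therefore of order $|x|^2$. A terminal law which switches between two gains reaches the order in Theorem 7.

Let $V_F$ be the quadratic cost of the unconstrained law $u=F_ix$, and let $X_i^f=\{x:\|x\|_i\le\delta\}$.

**Proposition 13.** Let Assumptions 1, 2, 5 and 10 hold. For $\delta$ small and then $M$ large, the sets $X_i^f$ and the cost
$$V_f(x,i)=\min\big\{V_F(x,i),\ |x|^2_{P_i}+M\phi_\alpha(x,i)\big\}$$
form terminal ingredients with a suitable $\kappa_f$. On $X^f$ we have $V_f-V\le M\phi_\alpha$.

*Proof.* Take $\delta$ so small that both $F_ix$ and $K_ix$ satisfy the constraints on $X_i^f$. Choose $\rho>0$ with $\Gamma_i\mathcal B_\rho\subseteq X_j^f$ for all $i,j$. Since $\alpha>2$, we can take $M$ so large that the second term of the minimum exceeds the first outside $\mathcal B_\rho$.

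Let $\kappa_f=K_ix$ where the second term attains the minimum, and $\kappa_f=F_ix$ elsewhere. Both choices preserve $X^f$. Each term satisfies the decrease condition with equality under its own gain, so their minimum satisfies it under $\kappa_f$. Finally, $V\ge|x|^2_{P_i}$. ∎

### 4.4 Sharpness of the rate

Let $0<p<1/15$. Let the modes be independent, with $a_\theta=4$ with probability $p$ and $a_\theta=1$ otherwise. Consider
$$x^+=a_\theta x+u,\qquad L=\tfrac{1-15p}{2}x^2+u^2,\qquad |x|\le1,\quad|u|\le4.$$
Assumption 2 holds with $F_i=-a_i$. The Riccati solution is $P_i=(1-15p+a_i^2)/2$, with $\mathcal E_i(P)=1$ and $K_i=-a_i/2$. Thus $\Gamma_i\in\{2,\frac12\}$, Assumption 5 holds, and
$$r(s)=p2^s+(1-p)2^{-s},\qquad\alpha=\log_2\frac{1-p}{p},\qquad r_*=r(\alpha/2)=2\sqrt{p(1-p)}.$$

**Proposition 14.** For this system, take the terminal ingredients of Proposition 13 with $X_i^f=[-\delta,\delta]$ and $\delta\le\bar\delta$. Then, for $0<|x|\le\bar\delta$,
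$$\lim_{N\to\infty}\big(V_N^\star(x,i)-V(x,i)\big)^{1/N}=r_*.$$

*Proof.* By (12), $W(x,i)=V(x,i)-P_ix^2$ is convex and even, so it is nondecreasing in $|x|$. The optimal input minimizes $2v^2+\sum_jp_{ij}W(\Gamma_ix+v,j)$, and $v=0$ satisfies the input constraint. Hence the optimal closed loop has $|x^+|\le|\Gamma_ix|$.

We also have $V_1^\star-V\le C|x|^{\alpha/2}$ on $[-1,1]$. On $X^f$ this follows from $V_1^\star\le V_f$ and Proposition 13. Outside $X^f$ it follows by taking $u=-a_ix$.

Following the optimal feedback for $N-1$ steps therefore gives
$$V_N^\star(x,i)-V(x,i)\le C\,\mathbb E_i|\Phi_{N-1}x|^{\alpha/2}\le Cr_*^{N-1}.$$
Theorem 9 gives the matching lower bound. ∎

## 5. Conclusions

Under Assumptions 1, 2 and 5, the moments of the Riccati loop determine what uniform invariance costs. The root $\alpha$ of $r(s)=1$ is the highest order to which a terminal cost on a small set can match the optimal cost (Theorem 7). For linear-quadratic problems it also gives the price of the constraints (Theorems 11 and 12). The minimum of $r$ limits the convergence of the MPC value for small terminal sets (Theorem 9).

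We have shown that this limit is attained only for a scalar family. In general, slow motion near the constraints may give a worse rate. Theorem 9 concerns the MPC value, and the exact rate in $N$ of the closed-loop loss remains open.
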